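# Dynamic Self Allocation with Indivisible Nodes: The Capacity Region to within One Shard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-allocation game behind Free2Shard, $n$ honest and $m$ adversarial nodes repeatedly spread over $K$ shards, and each shard is served in proportion to its honest fraction. If honest power is infinitely divisible, every shard can approach the time average $\gamma=n/N$, where $N=n+m$. For indivisible nodes, the original analysis leaves a logarithmic gap and does not cover unequal targets.

We determine which vectors of targets indivisible nodes can guarantee. For coordinated honest nodes facing an adversary who sees their allocation, we give explicit inner and outer bounds that differ by the target of a single shard. For example, if $n\le m$ and adversarial power is divisible, the best common fraction is $\gamma-K/(4N)$, up to $1/N$, for $K\le 2n$. It is exactly $\gamma n/K$ for $K\ge 2n$. The policy is a divisor method of apportionment. For an adversary who does not see the current round's coins, we find the region exactly, both for coordinated nodes and for nodes that sample independently from a common distribution. In both cases an optimal attack is to stay on one shard forever.

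## 1 Introduction

Sharding scales a blockchain because each node serves one shard rather than all of them. In the Free2Shard architecture of Rana, Kannan, Tse and Viswanath [1], nodes choose their own shards. An adversary can then crowd a shard and dilute its honest blocks, so the honest nodes must keep moving. Using Blackwell approachability [3], Rana et al. show that every shard's time-averaged honest fraction can approach the global fraction $\gamma$.

That theorem treats honest power as a fluid. Its version for actual nodes needs on the order of $K\log K$ of them to approach $\gamma$. When shards outnumber nodes, it falls a factor of order $\log N$ short of the upper bound in [1]. Simulations in that regime, and with unequal targets, perform well, and [1] leaves both observations unexplained.

This paper finds how far those guarantees can be improved. The logarithm can be removed, but the natural upper bound $\gamma\min(1,n/K)$ is in general not attainable. When $K=n\le m$ and $N$ is large, a quarter of it is lost under every policy.

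The loss has a simple cause. A shard that is barely attacked still takes a whole honest node whenever it is served. The adversary can therefore keep most of its power on one shard, while the other shards draw honest nodes away from it. Our main result is that the best attack of this form is optimal to within one shard, for every vector of targets. The matching policy rounds the Free2Shard weights as one rounds votes to seats, with a threshold chosen from the targets.

Section 2 reviews earlier work and summarizes the results. Section 3 gives the limits and the matching policies. Section 4 discusses their meaning for a system. Two proofs are deferred to the appendix.

## 2 Background and Motivation

**Security Model.** We study the allocation game of [1, Section 3]. Rounds are synchronous, and each honest node serves one shard per round. Both sides know all past allocations, and the adversary knows the honest policy. Ordering, data availability and state commitments lie outside the game.

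### 2.1 Bounds for self allocation

We quote the arXiv version [1]. A journal version appeared as [2], whose full text we have not consulted.

With divisible honest power, [1] guarantees $\gamma(1-\sqrt{K/T})$ in every shard after $T$ rounds. Its upper bound comes from an adversary who copies the honest allocation. At most $n$ shards can be occupied, so this attack gives $\gamma\min(1,n/K)$. (In [1] the second term is stated with $N$ in place of $n$.) The distributed policy of [1] is analyzed by requiring every selected shard to receive nearly its expected number of nodes. This is the source of the logarithm.

### 2.2 Related problems

*Limits of sharding.* Avarikioti et al. [4] bound the number of shards when each must have a large honest fraction. Che, Li and Wang [5] bound throughput through the probability that no honest node holds a given transaction. Those constraints must hold at all times with high probability. Ours concern time averages.

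*Contests.* One round of the game, with weights on the shards, is a lottery Colonel Blotto game. For divisible budgets, the optimality of proportional allocation goes back to Friedman [6], and Liu et al. [7] treat the version with a leader. Our leader is restricted to integers, and we need the worst case over all weights.

*Tools.* We use Blackwell's argument [3], as [1] does, and the minimax theorem [8]. Our rounding rule belongs to the classical family of stationary divisor methods [9]. What we add is the choice of threshold and the proof that it is optimal for this game. One step in Appendix A.1 is an instance of the dispersion inequality of Lewis and Thompson [10], and we prove it directly.

### 2.3 Our Contribution

- **An adversary who sees the allocation.** Let $H$ be the largest target and $S$ the sum of the targets. For an explicit function $C$, no policy succeeds unless $H\le\gamma$ and $S\le C(H)+H$ (Theorem 1). Coordinated nodes succeed if $H\le\gamma$ and $S\le C(H)$ (Theorem 2). Below an explicit threshold on $H$, the latter condition is exact. We cover both divisible and indivisible adversarial power.
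- **An adversary who does not see the current coins.** We find the exact region for all $n,m,K$, for coordinated and for independent policies (Theorem 3).
- **Independent nodes against an adversary who sees the allocation.** Here we do not find the exact region. We replace the logarithmic gap by a factor of at most 2 against the divisible adversary of [1] (Proposition 1).

## 3 Dynamic Self Allocation with Indivisible Nodes

**Problem Statement.** Fix integers $n,m\ge1$ and $K\ge2$, and put $N=n+m$ and $\gamma=n/N$. In round $t$, the honest allocation is $x(t)\in\mathbb Z_{\ge0}^K$ with sum $n$. The adversarial allocation is $b(t)\in\mathbb R_{\ge0}^K$ with sum at most $m$. The honest fractions and their averages are
$$r_i(t)=\frac{x_i(t)}{x_i(t)+b_i(t)},\qquad \bar r_i(T)=\frac1T\sum_{t=1}^T r_i(t).$$
Throughout, $x/(x+b)$ means $0$ when $x=0$.

A *coordinated* policy is any rule, possibly randomized, that chooses $x(t)$ from the past. In an *independent* policy, the past determines a distribution on the shards, and each honest node samples from it independently. Free2Shard-dist, the distributed policy of [1], is of this kind.

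An *observing* adversary sees $x(t)$ before choosing $b(t)$. A *blind* adversary sees the past but not the coins of the current round. The adversary is *indivisible* if $b(t)$ must be integral, and *divisible* otherwise. The analysis in [1] uses a divisible observing adversary.

A target $h\in[0,1]^K$ is *achievable* if some policy ensures
$$\mathbb E\,\|(h-\bar r(T))^+\|_2\to0$$
against every adversary of the given type. We assume $h\ne0$ and number the shards so that
$$H=\max_i h_i=h_1,\qquad S=\sum_i h_i .$$

**Information Theoretic Limits.** Let $Y=[1,\infty)$ for a divisible adversary and $Y=\{1,2,\dots\}$ for an indivisible one. For $\mu,H\in(0,\gamma]$, define
$$w(\mu)=\max_{y\in Y}\,y(1-\mu y),\qquad G(\mu)=\frac{n-\mu N}{w(\mu)},\qquad C(H)=\max_{H\le\mu\le\gamma}G(\mu).$$
Note that $w(\mu)\ge1-\mu>0$. We now check that $G$ increases up to a point $H_0$ and is nonincreasing afterwards. Write $C_0=G(H_0)$.

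In the divisible case, the maximizer is $y=\max(1,1/(2\mu))$. Hence $G(\mu)=4\mu N(\gamma-\mu)$ for $\mu\le1/2$, and $G(\mu)=N-m/(1-\mu)$ for $\mu\ge1/2$. So $H_0=\gamma/2$, $C_0=\gamma n$, and on $(0,\gamma]$,
$$C(H)=\begin{cases}\gamma n,& H\le\gamma/2,\\ 4H(n-HN),&\gamma/2\le H\le 1/2,\\ (n-HN)/(1-H),& H\ge1/2.\end{cases}\tag{1}$$

In the indivisible case, $y$ is a maximizer when $\frac1{2y+1}\le\mu\le\frac1{2y-1}$. On this interval $G'$ has the sign of $y\gamma-1$. With $k=\lfloor1/\gamma\rfloor$, we get
$$H_0=\frac1{2k+1},\qquad C_0=\frac{(2k+1)n-N}{k(k+1)}.\tag{2}$$

In both cases $C(H)=G(\max(H,H_0))$. Also, for $\mu\ge H_0$, the maximum defining $w(\mu)$ is attained at some $y\le1/\gamma$.

**Theorem 1.** *If any policy achieves $h$ against an observing adversary, then*
$$H\le\gamma,\qquad S\le C_0,\qquad S-H\le C(H).$$

**Proof.** We give one attack for each inequality. Placing all adversarial power on shard 1 gives $r_1\le\gamma$, so $H\le\gamma$.

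For the second inequality, choose $y_1,\dots,y_n\in Y$ with sum $N$. The adversary sends $y_j-1$ units to the shard of honest node $j$. A shard holding a nonempty set $I$ of honest nodes has fraction
$$\frac{|I|}{\sum_{j\in I}y_j}\le\sum_{j\in I}\frac1{y_j}.$$
Hence $S\le\sum_j1/y_j$. In the divisible case take every $y_j=1/\gamma$. In the indivisible case take $N-kn$ of them equal to $k+1$ and the rest equal to $k$. Each choice gives $\sum_j1/y_j=C_0$.

This also proves the third inequality when $H\le H_0$. Otherwise, choose $y\in Y$ with $y\le1/\gamma$ and $w(H)=y(1-Hy)$. In each round let $\ell=\sum_{i\ge2}x_i$. The adversary plays
$$b_i=(y-1)x_i\quad(i\ge2),\qquad b_1=m-(y-1)\ell .$$
This is feasible because $(y-1)n\le m$. It gives
$$\sum_{i\ge2}r_i\le\frac{\ell}{y},\qquad r_1\le f(\ell):=\frac{n-\ell}{N-y\ell}=\frac1y-\frac{N/y-n}{N-y\ell},$$
where $f\equiv\gamma$ if $y=1/\gamma$. Since $N/y\ge n$, the function $f$ is concave on $[0,n]$.

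Let $L$ be a limit point of the expected time average of $\ell$. Achievability and Jensen's inequality give $S-H\le L/y$ and $H\le f(L)$. The latter rearranges to $L(1-Hy)\le n-HN$. Therefore
$$(S-H)\,y(1-Hy)\le n-HN,$$
which says $S-H\le G(H)=C(H)$. ∎

Since $C(\gamma)=0$, guaranteeing $\gamma$ to even one shard leaves no guarantee for any other.

### 3.1 Approach

Blackwell's argument reduces achievability to one round with weighted shards.

**Lemma 1 (after [3]).** *Suppose that for every nonzero $u\in\mathbb R^K_{\ge0}$ there is a one-round move with $\mathbb E[u\cdot r]\ge u\cdot h$ against every admissible reply. Play the move for $u=(h-\bar r(t))^+$ in round $t+1$. Play arbitrarily in the first round and whenever $u=0$. Then*
$$\mathbb E\|(h-\bar r(T))^+\|_2^2\le K/T .$$
*If the moves are deterministic, the bound holds without the expectation.*

**Proof.** Let $D(t)=t(h-\bar r(t))$ and $D(0)=0$. Since $((a+d)^+)^2\le(a^++d)^2$,
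$$\|D(t+1)^+\|_2^2\le\|D(t)^+\|_2^2+2D(t)^+\cdot(h-r(t+1))+K.$$
The middle term has nonpositive conditional expectation. Sum over $t$ and divide by $T^2$. ∎

With divisible honest power, the move $x\propto u$ works for every target with $H\le\gamma$. With indivisible nodes we must round, and the adversary can exploit the rounding errors. We bound the damage shard by shard, by charging the adversary a price for each unit of power it uses.

### 3.2 Self Allocation by Apportionment

Given a target with $H\le\gamma$, set
$$\mu=\max(H,H_0),\qquad c=\mu\,w(\mu)\in(0,1/4].$$
For weights $u\ne0$, choose a scale $\tau>0$ and nonnegative integers $x_i$ with sum $n$ such that
$$x_i-1+c\le\tau u_i\le x_i+c\qquad\text{for all }i.\tag{3}$$
Thus $\tau u_i$ is rounded up when its fractional part exceeds $c$.

To find such an allocation, list the numbers $(j+c)/u_i$ for $j=0,1,\dots$ and $u_i>0$. Select the $n$ smallest, breaking ties by index. Let $x_i$ count the selected numbers belonging to shard $i$, and let $\tau$ be the largest selected number.

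The *apportionment policy* uses this move in Lemma 1. Against a divisible adversary with $H\le1/2$, the threshold is $c=1/4$.

**Theorem 2.** *If $H\le\gamma$ and $S\le C(H)$, then against every observing adversary the (coordinated, deterministic) apportionment policy gives*
$$\bar r_i(T)\ge h_i-\sqrt{K/T}\qquad\text{for all }i\text{ and }T.$$

Together with Theorem 1, this shows that a target with $H\le H_0$ is achievable if and only if $S\le C_0$. For larger $H$, the two theorems differ only in whether shard 1 is counted in the sum. The proof rests on the following inequality for a single shard.

**Lemma 2.** *Let $x\ge0$ be an integer, and let $q\ge0$ satisfy $x-1+c\le q\le x+c$. Let $b\ge0$, with $b$ integral in the indivisible case. Then $r=x/(x+b)$ satisfies*
$$\frac{q\,r}{\mu}+\mu(x+b)-x\ \ge\ (q-c)^+ .$$

**Proof.** If $x=0$, the right side is zero and the left side is $\mu b\ge0$.

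Let $x\ge1$, so that $q\ge c$, and put $z=\mu(x+b)$. Then $r/\mu=x/z$. After multiplication by $z$, the claim reads
$$(z-x)(z-q)+cz\ge0.\tag{4}$$
If $z\ge x$, then $z-q\ge-c$ and $0\le z-x\le z$, which gives (4).

Otherwise let $d=x-z>0$. Then $z-q\le1-d-c$, so the left side of (4) is at least
$$-d(1-d-c)+c(x-d)=cx-d(1-d).$$
It remains to show $d(1-d)\le cx$. There are three cases.

1. *$x=1$.* Here $y=1+b\in Y$, and $d(1-d)=\mu y(1-\mu y)\le c$ by the definition of $c$.
2. *$x\ge2$ and $\mu\le1/2$.* Some positive integer $y$ has $\mu y\in[1/4,3/4]$. Hence $c\ge3/16$ and $cx>1/4\ge d(1-d)$.
3. *$x\ge2$ and $\mu>1/2$.* Here $c\ge\mu(1-\mu)$ and $d\le x(1-\mu)$. If $d\ge1-\mu$, then $d(1-d)\le d\mu\le cx$. If $d<1-\mu<1/2$, then $d(1-d)\le\mu(1-\mu)\le c$. ∎

**Proof of Theorem 2.** Apply Lemma 2 to each shard with $q=\tau u_i$, as (3) permits. Since $0\le h_i\le\mu$,
$$\frac{\tau u_ir_i}{\mu}+\mu(x_i+b_i)-x_i\ \ge\ (\tau u_i-c)^+\ \ge\ \frac{h_i}{\mu}(\tau u_i-c).$$
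Sum over $i$, using $\sum_i x_i=n$ and $\sum_i(x_i+b_i)\le N$. This gives
$$\frac{\tau}{\mu}\,u\cdot(r-h)\ \ge\ n-\mu N-S\,w(\mu).$$
The right side is nonnegative because $S\le C(H)=G(\mu)$. Lemma 1 completes the proof. ∎

### 3.3 Hidden and Distributed Self Allocation

Nodes that toss private coins may be able to act before the adversary learns the outcome. We now solve this version of the game exactly.

For $a\in[0,n]$, let
$$\varphi(a,b)=\mathbb E\,\frac{X}{X+b},$$
where $X$ has mean $a$ and its law depends on the class of policies:

- for coordinated policies, $X$ takes only the values $\lfloor a\rfloor$ and $\lceil a\rceil$;
- for independent policies, $X\sim\mathrm{Binomial}(n,a/n)$.

In both cases $\varphi$ is continuous, nondecreasing and concave in $a$, and nonincreasing and convex in $b$. For coordinated policies it is the linear interpolation of a concave sequence. For independent policies, concavity follows from (8) below.

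For $\eta\in[0,\gamma]$ and $b\in[0,m]$, let $\xi(\eta,b)$ be the least $a$ with $\varphi(a,b)\ge\eta$. This is the mean number of honest nodes needed to hold fraction $\eta$ against $b$ adversarial units. In particular,
$$\xi(\eta,0)=\eta\quad\text{(coordinated)},\qquad \xi(\eta,0)=n\big(1-(1-\eta)^{1/n}\big)\quad\text{(independent)}.$$

**Theorem 3.** *In either class of policies, $h$ is achievable against a blind adversary, divisible or not, if and only if $H\le\gamma$ and*
$$\xi(H,m)+\sum_{i\ge2}\xi(h_i,0)\le n.\tag{5}$$
*In that case some policy in the class has $\mathbb E\|(h-\bar r(T))^+\|_2^2\le K/T$ for all $T$.*

Condition (5) is what it takes to meet the targets when the whole adversary stays on shard 1. So a blind adversary gains nothing in the long run by moving, splitting its power, or reacting to the past. The reason is the following lemma, proved in Appendix A.1.

**Lemma 3.** *In either class, the extra cost $\Delta(\eta,b)=\xi(\eta,b)-\xi(\eta,0)$ has two properties.*

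*(i) It is nondecreasing in $\eta$.*

*(ii) If $b_1,\dots,b_K\ge0$ sum to $m$, then $\sum_i\Delta(\eta,b_i)\le\Delta(\eta,m)$.*

**Proof of Theorem 3.** For necessity, let the adversary always play $b=(m,0,\dots,0)$. This forces $H\le\gamma$. Concavity gives $\mathbb E\,r_i(t)\le\varphi(\mathbb E\,x_i(t),b_i)$ for every policy in the class. Let $a$ be a limit point of the time averages of $\mathbb E\,x(t)$. By concavity again, $h_i\le\varphi(a_i,b_i)$, so $a_i\ge\xi(h_i,b_i)$. Summing over $i$ gives (5).

For sufficiency, first fix any $b$ with sum $m$. By Lemma 3 and (5),
$$\sum_i\xi(h_i,b_i)\le\sum_i\xi(h_i,0)+\sum_i\Delta(H,b_i)\le\sum_i\xi(h_i,0)+\Delta(H,m)\le n .$$
So some $a\ge0$ with sum $n$ satisfies $\varphi(a_i,b_i)\ge h_i$ for all $i$.

Now fix $u\ge0$. The function $\sum_iu_i\varphi(a_i,b_i)$ is continuous, concave in $a$ and convex in $b$, on a product of two simplices. By the minimax theorem, a single $a$ satisfies
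$$\sum_iu_i\varphi(a_i,b_i)\ge u\cdot h$$
for every $b$ with sum $m$. By monotonicity, this also covers every $b$ with smaller sum.

An independent policy realizes $a$ by sampling from $a/n$. A coordinated policy uses systematic sampling: draw $U$ uniformly from $[0,1)$ and set
$$x_i=\lfloor U+a_1+\dots+a_i\rfloor-\lfloor U+a_1+\dots+a_{i-1}\rfloor .$$
These integers sum to $n$, and $x_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ has mean $a_i$.

Given the past, a blind adversary's move is independent of these coins. Hence $\mathbb E[u\cdot r]\ge u\cdot h$, and Lemma 1 applies. ∎

The remaining combination is the one studied in [1, Section 3.3]. For it we have the following guarantee, proved in Appendix A.2.

**Proposition 1.** *An independent policy achieves $h$ against an observing adversary whenever*
$$H\,\big(n+\lceil S/H\rceil-1\big)\le\gamma n.$$
*In particular, the common fraction $\gamma n/(n+K-1)$ is achievable. If any policy achieves $h$ against a divisible observing adversary, then an independent policy achieves $h/2$.*

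For equal targets, each node simply samples shard $i$ with probability proportional to $(H-\bar r_i)^+$.

### 3.4 Number of Shards and Nodes

Let $\psi$ be the supremum of the $\eta$ for which coordinated nodes can achieve $(\eta,\dots,\eta)$ against the divisible observing adversary of [1].

**Corollary 1.** *We have $V\le\psi\le V+1/N$, where*
$$V=\begin{cases}\dfrac{K+N-\sqrt{(K+N)^2-4Kn}}{2K},&K\le2(n-m),\\[2mm] \gamma-\dfrac{K}{4N},&2(n-m)\le K\le2n,\\[2mm] \dfrac{\gamma n}{K},&K\ge2n.\end{cases}$$
*For $K\ge2n$ we have $\psi=V$ exactly.*

**Proof.** By (1), the function $\kappa(\eta)=C(\eta)/\eta$ equals
$$\frac{\gamma n}{\eta},\qquad 4(n-\eta N),\qquad \frac n\eta-\frac m{1-\eta}$$
on its three ranges. It is continuous, and its slope is at most $-N$ on each range. Solving $\kappa(V)=K$ gives the displayed formula.

Theorem 2 gives $\psi\ge V$. Theorem 1 gives $\kappa(\psi)\ge K-1$, so $\psi\le V+1/N$. It also gives $K\psi\le\gamma n$, which is the last claim. ∎

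**Approaching $\gamma$.** Let $0<\varepsilon\le\gamma/2$. By Theorem 1 and (1), the common fraction $\gamma-\varepsilon$ requires $N\ge\gamma(1-\gamma)(K-1)/\varepsilon$ against this adversary. By Proposition 1, $N\ge(K-1)/\varepsilon$ suffices, even for independent nodes. For fixed $\gamma$, the number of nodes needed is therefore $\Theta(K/\varepsilon)$.

**Half throughput.** The scaling claim of [1] is on the order of $N/\log N$ shards, each with honest fraction $1/2$. For $n>m$, substituting $h_i=1/2$ in our results gives the largest number of such shards that the game allows.

| Honest policy | Observing adversary | Blind adversary |
|---|---|---|
| Coordinated | $2(n-m)$ or $2(n-m)+1$ | $2(n-m)+1$ |
| Independent | at least $\gamma(n-m)$, at most the blind value | $(1+o(1))\,(n-m)/\ln2$ |

The entries hold for divisible and indivisible adversaries. The asymptotic entry is for fixed $\gamma>1/2$ and $N\to\infty$. It follows from $\xi(1/2,0)\to\ln2$ and from $\xi(1/2,m)/m\to1$, which is the law of large numbers.

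**The simulated instance.** For $n=m=5$ and $K=100$, the experiments in [1] take $0.05$ as the largest possible target. Against a worst-case observing adversary, the optimum is exactly $1/40$. Independent sampling guarantees $5/208$, which is within 4% of it. Against a blind adversary, the coordinated optimum is exactly $1/21$.

## 4 System View

**Heterogeneous demand.** With coordinated nodes and an observing adversary, admission control needs only the largest demand and the total demand. The test $S\le C(H)$ is always safe, and it is conservative by at most one shard's demand.

**The value of hiding.** Suppose $H\ge1/2$, or $H\ge1/3$ and the adversary is indivisible. Then $C(H)=n-Hm/(1-H)$. By (6) below, the blind condition (5) for coordinated nodes implies $S\le C(H)+H$. At such targets, hiding the allocation gains at most one shard. At low targets it can matter much more, as the simulated instance shows.

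**Coordination.** The apportionment policy can be run by one operator, such as the foundation envisaged in [1, Section 5], with all other nodes counted in $m$. It can also be run by a fixed set of honest nodes with distinct ranks, since each can compute $x(t)$ and take its own slot. Independent policies need neither ranks nor private memory. Their guarantees persist if the set of $n$ honest nodes changes between rounds.

**Scope.** Free2Shard also assumes $N=\Omega(K\log K)$ for its state commitments and overhead bounds. Our results remove the logarithm from the allocation game only. Like the analysis in [1], they assume that past honest fractions are known. The exact region for independent nodes against an observing adversary remains open.

## A Proofs

### A.1 Proof of Lemma 3

By continuity it suffices to treat $0<\eta<\gamma$.

#### A.1.1 Coordinated policies

The slopes of $\varphi(\cdot,b)$ are at most 1, so those of $\xi(\cdot,b)$ are at least 1. Since $\xi(\eta,0)=\eta$, this proves (i).

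For (ii), let $b>0$ and $v=\eta b/(1-\eta)$, so that $\eta=v/(v+b)$. Write $v=j+d$ with $j$ an integer and $0\le d<1$. Interpolating between $j/(j+b)$ and $(j+1)/(j+1+b)$ gives
$$\xi(\eta,b)=j+\frac{d\,(j+1+b)}{v+b}=v+\eta\,\frac{d(1-d)}{v}.\tag{6}$$
Therefore
$$\Delta(\eta,b)=v-\eta\,e(v),\qquad e(v)=1-\frac{d(1-d)}v,\qquad e(0)=0.\tag{7}$$
Since $v$ is linear in $b$, it suffices to show that $e$ is subadditive.

The function $e$ is continuous, and $e(v)=v$ on $[0,1]$. On $[j,j+1]$ with $j\ge1$, it takes values in $[3/4,1]$ and has derivative $1-j(j+1)/v^2\in[-1,1]$. So $e$ is 1-Lipschitz.

If $v\le1$, then $e(v+v')\le v+e(v')=e(v)+e(v')$. The case $v'\le1$ is symmetric. If both exceed 1, then $e(v)+e(v')\ge3/2>e(v+v')$. ∎

#### A.1.2 Independent policies

**Two identities.** Write $g_b(p)=\varphi(np,b)$, so that $g_0(p)=1-(1-p)^n$. For $b>0$ we have $b/(X+b)=\int_0^1bs^{b-1}s^X\,ds$. Taking expectations gives
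$$g_b(p)=\mathbb E\,g_0(pZ),\qquad Z\text{ having density }b(1-z)^{b-1}\text{ on }(0,1).\tag{8}$$
Hence $g_b$ is concave, $g_b\le g_0$, and $g_b'>0$ on $[0,1)$.

Differentiating the binomial probabilities, and using $X^2/(X+b)=X-bX/(X+b)$, gives for all $b\ge0$
$$p(1-p)\,g_b'(p)=\mathbb E\Big[(X-np)\frac X{X+b}\Big]=np-(np+b)\,g_b(p).\tag{9}$$

Let $p_b(\eta)=\xi(\eta,b)/n$ be the inverse of $g_b$. It lies in $(0,1)$ because $g_b(1)=n/(n+b)\ge\gamma>\eta$. Put $J_b(\eta)=p_b\,g_b'(p_b)>0$ and $A=n(1-\eta)$. By (9) and the rule for differentiating an inverse,
$$J_b=\frac{Ap_b-b\eta}{1-p_b},\qquad p_b'=\frac{p_b}{J_b},\qquad Ap_b'=1-p_b+\frac{b\eta}{J_b}.\tag{10}$$

**Proof of (i).** The function
$$J_0(\eta)=n\big((1-\eta)^{1-1/n}-(1-\eta)\big)$$
is concave on $[0,1)$, and $p\,g_0'(p)=J_0(g_0(p))$ for $0\le p<1$. By (8) and Jensen's inequality,
$$p\,g_b'(p)=\mathbb E\big[pZ\,g_0'(pZ)\big]=\mathbb E\,J_0\big(g_0(pZ)\big)\le J_0\big(g_b(p)\big).$$
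Thus $J_b\le J_0$. Also $p_b\ge p_0$, because $g_b\le g_0$. So (10) gives $p_b'\ge p_0'$, which proves (i).

**Proof of (ii).** Fix $\theta\in[0,1]$, and let $b=\theta m$ and $P=(1-\theta)p_0+\theta p_m$. We show that $p_b\le P$.

Set $Q=AP-b\eta$. By (10) and $J_0\ge J_m$,
$$Q=(1-\theta)(1-p_0)J_0+\theta(1-p_m)J_m\ \ge\ (1-P)J_m>0.$$
Using (10) again,
$$AP'=1-P+\frac{b\eta}{J_m}\ \ge\ (1-P)\Big(1+\frac{b\eta}Q\Big)=\frac{AP(1-P)}Q .$$
So $P'\ge P(1-P)/Q$.

Let $F(\eta)=g_b(P(\eta))$. Wherever $F(\eta)<\eta$, identity (9) gives
$$F'=P'\,\frac{nP-(nP+b)F}{P(1-P)}\ >\ P'\,\frac{nP-(nP+b)\eta}{P(1-P)}=\frac{P'Q}{P(1-P)}\ \ge\ 1.$$
The continuous function $F(\eta)-\eta$ vanishes at 0 and is increasing wherever it is negative. It is therefore never negative. Hence $g_b(P)\ge\eta$, that is, $p_b\le P$.

We have shown $\Delta(\eta,b)\le(b/m)\,\Delta(\eta,m)$ for every $b\in[0,m]$. Summing over the $b_i$ proves (ii). ∎

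### A.2 Proof of Proposition 1

Let $s=\lceil S/H\rceil\le K$. Given a nonzero $u\ge0$, let $I$ index its $s$ largest entries, and normalize so that $\sum_{i\in I}u_i=1$. Since $0\le h_i\le H$ and $S\le sH$, we have $u\cdot h\le H$.

Let each honest node choose $i\in I$ with probability $u_i$. Summing over the occupied shards, Hölder's inequality gives, for every reply $b$,
$$\Big(\sum u_ir_i\Big)\Big(\sum(x_i+b_i)\Big)\Big(\sum\frac{x_i^2}{u_i}\Big)\ \ge\ \Big(\sum x_i\Big)^3=n^3.$$
The second factor is at most $N$. The third does not depend on $b$, and its expectation is
$$\sum_{i\in I:\,u_i>0}\big(n(1-u_i)+n^2u_i\big)\le n(n+s-1).$$
By Jensen's inequality,
$$\mathbb E[u\cdot r]\ \ge\ \frac{\gamma n}{n+s-1}\ \ge\ H\ \ge\ u\cdot h,$$
and Lemma 1 applies. For equal targets, $s=K$.

Finally, suppose $h$ is achievable against a divisible observing adversary. Theorem 1 gives $H\le\gamma$ and $S\le\gamma n$. Then
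$$\frac H2\,(n+s-1)\le\frac{Hn+S}2\le\gamma n,$$
so $h/2$ satisfies the hypothesis. ∎
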